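# Minimax Actuator Travel for Conformal Contraction under Matched Control-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When uncertainty depends on the control input, cancelling it with a learned predictor is a fixed-point problem. The usual remedy is to assume that the predictor is a contraction in the input. We determine what this assumption is worth. We consider bounded matched uncertainty, noise-free state measurements, and a bounded predictor that is Lipschitz in the state and $L$-Lipschitz in the $m$ inputs. Every tracking accuracy $\varepsilon$ is then attainable, at a price in the total variation of the input, or *actuator travel*. In normalized units, for small $\varepsilon$ and prediction error at most $s\le1$, the minimax travel over a unit horizon is, up to universal constants,
$$\frac{(s+\sqrt\varepsilon)^2}{\varepsilon\,((1-L)_++s+\sqrt\varepsilon)}$$
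if the predictor can be evaluated without limit. With between $33/\varepsilon$ and $e^{cm}$ evaluations, the term $(1-1/L)_+/\varepsilon$ must be added. One evaluation per sample attains the latter law without knowledge of $s$, so conformal prediction can certify it. For fixed $m\ge3$ and $L>1$ we construct a multiscale controller that does better. With no model of a bounded Lipschitz uncertainty, and with arbitrarily fast updates, it needs travel $O(\varepsilon^{-m/(m+2)})$, while every controller needs $\Omega(\varepsilon^{-(m-1)/(m+1)})$.

## I. Introduction

Aerodynamic interactions and actuator errors depend on the input that is meant to cancel them. Given a predictor $\hat g(x,u)$ of such an effect and a nominal command $u_c$, exact compensation requires a solution of
$$u=u_c-\hat g(x,u)$$
at every instant. We ask what can be guaranteed when this equation has no favorable structure.

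Existing designs supply that structure by assumption. Neural adaptive inversion [2] and Neural Lander [3] require a contraction in $u$, which the latter enforces by spectral normalization. Approximate dynamic inversion requires a stable fast inversion loop, typically obtained from monotonicity [4]. A recent conformal approach builds invertibility into the network [5]. Sliding mode control can overpower bounded matched uncertainty without such structure [6], but it chatters [7]: holding a tube of radius $\varepsilon$ by switching costs input variation of order $1/\varepsilon$.

Wei, Ornik and Tsukamoto [1] combine contraction theory [8]–[10] with conformal prediction [11] to certify a tube for an arbitrary predictor. They evaluate the predictor at the previous input and include the resulting delay error in the conformal score. Later work develops conformal constraint tightening further [12], [13]. The certificate of [1] is valid, but its score can remain large with a perfect predictor and arbitrarily fast sampling (Section V). It leaves open what an accurate predictor can achieve, and what no controller can achieve.

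We answer these questions for matched uncertainty and a bounded Lipschitz predictor, with noise-free state measurements. Chattering is measured by total variation, as in [14].

1. **A sharp law** (Theorem 3). We find the minimax travel as a function of the tube radius, the prediction error and $L$, up to universal constants. We do so for unlimited evaluation and for budgets between $33/\varepsilon$ and $e^{cm}$. With a perfect predictor and such a budget, the travel is bounded for $L<1$, of order $\varepsilon^{-1/2}$ for $L=1$, and of order $\varepsilon^{-1}$ for $L>1$. In the last case the predictor does not improve on the order achieved by switching.
2. **A matching conformal certificate** (Theorem 1, Corollary 1). The score contains no delay error, and the tube radius is chosen before calibration.
3. **A multiscale controller** (Theorems 2 and 4). For each fixed $m\ge3$ and $L>1$, it improves on switching by a power of $\varepsilon$ for bounded Lipschitz uncertainty, without monotonicity and even without a model. Our upper bound is our lower bound with $m$ replaced by $m+1$. We do not close this gap.

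The first controller combines familiar ingredients: an integral sliding variable [6], a scaled predictor [3], and a running fixed-point iteration [15]. The telescoping in its analysis also underlies expected fixed points [16]. The lower bounds use the hidden-path idea of Hirsch, Papadimitriou and Vavasis [17], its Euclidean form due to Rubinstein [18], and a theorem of Chen and Teng [19]. Lipschitz test fields appear in weak calibration [20], and a computational threshold at Lipschitz constant one is known in performative prediction [21]. Those works concern finding fixed points, which a tracking controller need not do. To our knowledge, the travel laws and the multiscale construction are new.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The total variation of $u$ on an interval $I$ is $\operatorname{Var}_I(u)$, with $u(0^-)=0$. Positive constants $c,C$ may change between lines, and $A\asymp B$ means $cB\le A\le CB$.

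## II. Preliminaries and Problem Formulation

### A. Contraction Theory

Consider
$$\dot x=f(x)+B(x)u+\zeta(x,u),\qquad u\in\mathbb R^m, \tag{1}$$
where $B$ has full column rank. The matched and unmatched parts of $\zeta$ are $g=B^\dagger\zeta$ and $\zeta_\perp=\zeta-Bg$. Let $\hat g$ be a predictor of $g$, let $\bar x$ be a reference, and let $u_c(x,t)$ be a nominal tracking controller.

**Assumption 1.** Solutions exist and remain, with a margin, in a convex region on which the following hold.

- The maps $f,B,B^\dagger,u_c$ are bounded and Lipschitz, and $\zeta$ is bounded for bounded inputs.
- The predictor $\hat g$ is bounded, Lipschitz in $x$ and $L$-Lipschitz in $u$. The error $g-\hat g$ has a known, possibly crude, bound.
- For a metric $M\preceq\overline mI$ with distance $d_{\rm RM}$, every solution of $\dot z=f(z)+B(z)u_c(z,t)+R(t)$ satisfies
$$d_{\rm RM}(z(t),\bar x(t))\le d_{\rm RM}(z(0),\bar x(0))e^{-\lambda t}+\frac{\sqrt{\overline m}}{\lambda}\sup_{[0,t]}\|R\|. \tag{2}$$

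Inequality (2) is the standard consequence of a control contraction metric [1], [9], [10]. No continuity of $\zeta$ is assumed.

The integral sliding variable
$$y(t)=\int_0^t\big[B^\dagger(x)(\dot x-f(x))-u_c\big]\,dt'$$
is determined by the state record. It obeys
$$\dot y=u+h(t,u)+d(t),\qquad y(0)=0, \tag{3}$$
where $h(t,u)=\hat g(x(t),u)-u_c(x(t),t)$, and $d(t)=(g-\hat g)(x(t),u(t))$ is the prediction error at the applied input.

**Lemma 1.** Let Assumption 1 hold. If $\varepsilon$ is small relative to the margin, $u$ is bounded, and $\|y\|\le\varepsilon$ on $[0,T]$, then on $[0,T]$
$$d_{\rm RM}(x(t),\bar x(t))\le d_{\rm RM}(x(0),\bar x(0))e^{-\lambda t}+\frac{\sqrt{\overline m}}{\lambda}\sup_{[0,T]}\|\zeta_\perp\|+C_1\varepsilon. \tag{4}$$
The constant $C_1$ depends only on Assumption 1 and the bound on $u$.

*Proof.* We have $\dot x=f+Bu_c+B\dot y+\zeta_\perp$. Hence $z=x-B(x)y$ satisfies
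$$\dot z=f(x)+B(x)u_c(x,t)+\zeta_\perp-\tfrac{d}{dt}[B(x)]\,y .$$
Since $\|z-x\|\le C\varepsilon$ and $\dot x$ is bounded, (2) applies with $\|R\|\le\|\zeta_\perp\|+C\varepsilon$. Finally, $z(0)=x(0)$ and $d_{\rm RM}(x,z)\le C\varepsilon$. ∎

### B. Conformal Prediction and Fixed-Point Search

**Lemma 2** ([11]). Let $S^{(1)},\dots,S^{(N)},S^{\rm new}$ be exchangeable, and suppose $j_\alpha=\lceil(1-\alpha)(N+1)\rceil\le N$. If $\hat s$ is the $j_\alpha$-th smallest of the first $N$ scores, then $\Pr[S^{\rm new}\le\hat s]\ge1-\alpha$.

A *discrete Brouwer function* on the grid $\{0,\dots,N\}^m$ takes values in $\{0,\pm e_1,\dots,\pm e_m\}$, never points out of the grid, and never takes opposite nonzero values at two vertices of one cell.

**Lemma 3.** For $m\ge2$ and large $N$, there is a distribution on discrete Brouwer functions under which every randomized algorithm making at most $c_mN^{m-1}$ queries hits a zero with probability at most $1/16$.

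*Proof.* By [19, Theorem 2.2], any randomized algorithm that finds a zero of every such function needs $c'_mN^{m-1}$ queries in expectation on some input. Take $c_m=c'_m/16$. If the lemma failed, the minimax theorem would give an algorithm with $c_mN^{m-1}$ queries and success probability above $1/16$ on every input. Repeating it until success contradicts [19]. ∎

### C. Problem Formulation

All our controllers use bounded inputs, so $h$ is Lipschitz in time. Rescaling $u$, $y$ and $t$ leaves $L$ unchanged and gives
$$\|h\|\le1,\qquad\|h(t,u)-h(t',u')\|\le|t-t'|+L\|u-u'\|,\qquad\|d\|\le s\le1. \tag{5}$$

**Definition 1 (Minimax travel).** A controller with budget $Q$ applies a piecewise constant input with finitely many jumps and no minimum dwell time. It acts causally on the exact record of $y$, on private randomness, and on at most $Q$ evaluations of $h$ at arguments of its choice. Evaluations made before the run count toward $Q$, and $Q=\infty$ means that $h$ is known.

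Let $V^*(Q)$ be the infimum of the $V$ for which some such controller achieves
$$\sup_{[0,1]}\|y\|\le\varepsilon\quad\text{and}\quad\operatorname{Var}_{[0,1]}(u)\le V$$
with probability at least $1/2$, for every $(h,d)$ satisfying (5).

Our controllers are deterministic and evaluate $h$ only at the current time, so Lemma 1 transfers their guarantees to (1). Conversely, every instance of (3) on $[0,1]$ is a tracking problem for a plant of the form (1), namely
$$\dot x_0=-x_0,\quad x_0(0)=3,\qquad\dot x_1=u+h(\log(3/x_0),u)+d(\log(3/x_0)).$$
Its nominal part has a constant contraction metric, and its tracking error for $\bar x_1=0$ is $x_1=y$. Our lower bounds therefore apply to time-invariant uncertainty $\zeta(x,u)$.

**Problem.** Determine $V^*(Q)$, and find a controller that attains it and can be certified from data.

The answer involves the quantities
$$\sigma=s+\sqrt\varepsilon,\qquad\kappa=(1-L)_+,\qquad\mu=1-\frac1{\max\{1,L\}},\qquad V_0(s)=\frac{\sigma^2}{\varepsilon(\kappa+\sigma)} .$$

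## III. Control Design and Uncertainty Quantification

### A. One Evaluation per Sample

Let $\Delta=\varepsilon/32$ and $t_k=k\Delta$. Apply $u_k$ on $[t_k,t_{k+1})$, starting from $u_0=0$. Put
$$h_k=h(t_k,u_k),\qquad w_k=y(t_k)+\Delta u_k,\qquad d_k=\frac{y(t_{k+1})-y(t_k)}{\Delta}-u_k-h_k .$$
Let $\nu_k=\mu+\sqrt\varepsilon+\max_{i<k}\|d_i\|$, where the empty maximum is zero. The control law is
$$u_{k+1}=-\gamma_kh_k-K_kw_k,\qquad\gamma_k=(1-\mu)\Big(1-\frac{\nu_k}4\Big),\qquad K_k=\frac{5\nu_k}{\varepsilon}. \tag{6}$$
It cancels a fraction of the prediction and leaves the remainder to feedback. It does not use $s$.

**Theorem 1.** Let $\varepsilon\le1/4$ and let (5) hold on $[0,T]$. Under (6) we have $\|u\|\le6$, $\|y\|\le\varepsilon$, and
$$\operatorname{Var}_{[0,T]}(u)\le256\,(1+T)\big(V_0(s)+\mu/\varepsilon\big). \tag{7}$$

*Proof.* By (5), $\|d_k\|\le s+\Delta$. Thus $\nu_k$ is nondecreasing, $\nu_k\le3$, $\nu_k-\nu_0\le2$ and $\Delta K_k<1$. Substituting (6) gives
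$$w_{k+1}=(1-\Delta K_k)w_k+\Delta r_k,\qquad r_k=(1-\gamma_k)h_k+d_k .$$
Since $1-\gamma_k\le\mu+\nu_k/4$ and $\|d_k\|\le\nu_{k+1}-\mu$,
$$\|r_k\|\le\nu_k/4+\nu_{k+1}=K_k\varepsilon/4+(\nu_{k+1}-\nu_k).$$
By induction, $\|w_k\|\le\varepsilon/4+\Delta(\nu_k-\nu_0)\le5\varepsilon/16$. Hence $\|u_k\|\le6$ and $\|y(t_k)\|\le\varepsilon/2$. As $\|\dot y\|\le8$, we get $\|y\|\le\varepsilon$ between samples.

Let $D_k=\|u_{k+1}-u_k\|$ and $\beta_k=(\kappa+\nu_k)/4$. We have
$$\gamma_kL=(1-\kappa)(1-\nu_k/4)\le1-\beta_k,\qquad\|w_k-w_{k-1}\|\le3\Delta\nu_k,\qquad\nu_k^2\ge\varepsilon .$$
Subtracting consecutive instances of (6) therefore yields $D_0\le1$ and
$$D_k\le(1-\beta_k)D_{k-1}+16\Delta\nu_k^2/\varepsilon+2(\nu_k-\nu_{k-1}).$$
Because $\beta_k$ is nondecreasing, a forcing term at index $k$ contributes at most $1/\beta_k$ times its size to $\sum_kD_k$. Put $\nu=2(\mu+\sigma)\ge\nu_k$. The function $v\mapsto v^2/(\kappa+v)$ is increasing, so
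$$\operatorname{Var}_{[0,T]}(u)\le\frac5{\beta_0}+\frac{64T\nu^2}{\varepsilon(\kappa+\nu)}\le\frac{(20+64T)\,\nu^2}{\varepsilon(\kappa+\nu)} .$$
Since $\kappa\mu=0$, we have $\nu^2/(\kappa+\nu)\le4(\varepsilon V_0+\mu)$, which proves (7). ∎

### B. Uncertainty Quantification

Run $N$ calibration rollouts of (1) under (6). For each, record $S=\sup_{[0,T]}\|d\|$ and $S_\perp=\sup_{[0,T]}\|\zeta_\perp\|$. Let $\hat s$ and $\hat s_\perp$ be their quantiles from Lemma 2.

**Corollary 1.** Let Assumption 1 hold with $\varepsilon$ small, and let a new rollout be exchangeable with the calibration rollouts. Each of the following holds with probability at least $1-\alpha$:

- the tube (4), with $\hat s_\perp$ in place of $\sup\|\zeta_\perp\|$;
- the travel bound (7), with $\hat s$ in place of $s$.

If $\zeta_\perp\equiv0$, the tube holds surely, on every horizon and without exchangeability.

*Proof.* Apply Theorem 1 and Lemma 1 to the new rollout with its own scores. Both bounds increase with the scores, so Lemma 2 applies. ∎

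For matched uncertainty the planner can therefore tighten its state constraints before any data are collected. Calibration then changes neither the plans nor the controller.

### C. A Multiscale Controller

For $L>1$, the bound (7) is of order $1/\varepsilon$. To improve it, note that alternating between inputs at distance $b$, with opposite residuals of size $\delta$, costs travel about $b\delta/\varepsilon$ per unit time. Large residuals should thus be cancelled by nearby inputs, while small ones may be cancelled by distant inputs. Time variation spoils a small cancellation quickly, but repairing it needs only a coarse search. We maintain all these scales at once.

**Theorem 2.** Fix $m\ge3$ and $L>1$. There are constants $a_0,C$, depending only on $m$ and $L$, such that the following holds on $[0,1]$ under (5) whenever $C\sigma\le a^2\le a_0^2$.

1. A controller keeps $\|y\|\le C\varepsilon$ with travel at most $Ca^2/\varepsilon$ and at most $Ca^{-(m+1)}$ evaluations.
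2. If $s=0$, a controller keeps $\|y\|\le C\varepsilon$ with travel at most $C(a^2/\varepsilon+a^{-m})$ and no evaluations.

*Proof.* In this proof $|\cdot|$ is the maximum norm. Write $G(t,u)=u+h(t,u)$. For a finitely supported probability measure $P$, let $G(t,P)$ be its mean under $P$. Set
$$q=4^m,\qquad\Gamma=2q,\qquad b_j=a\Gamma^{2j},\qquad\delta_j=a\Gamma^{-3j}.$$
Let $J\ge0$ be least with $\delta_{J+1}\le a^2$, and put $\delta=\delta_{J+1}$. Then $b_J\le a^{1/3}\le1$, and $\delta\ge\sigma$ if $C\ge\Gamma^3$. The control period is $\tau=\delta/\lceil\delta^2/\varepsilon\rceil$. It satisfies $\varepsilon/2\le\delta\tau\le\varepsilon$ and $\tau+s\le\delta$.

A *reading* is a value of $G$ at the current sampling time, with error at most $\delta$.

*Step 1: the hierarchy.* For $0\le j\le J$ and $z\in\mathcal D=[-2,2]^m$, we maintain a measure $P_j(z)$ and an estimate $H_j(z)$ of its mean. The estimate is continuous in $z$. Call $z$ *$j$-small* if $|H_j(z)|\le10\delta_{j+1}$.

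Level $j$ is rebuilt at the multiples of $\delta_{j+1}$, in increasing order of $j$. These times are multiples of $\tau$, and level $j$ is rebuilt whenever level $j-1$ is.

At level 0, $P_0(z)$ puts the multilinear interpolation weights on the vertices of the cell of $a\mathbb Z^m$ containing $z$. The value $H_0(z)$ is the corresponding average of readings. These vertices are the *children* of $P_0(z)$.

For $j\ge1$, compose the multilinear hat functions of the lattice $\mathbb Z^{2m}$ with the map
$$z\mapsto\big(z/b_j,\;H_{j-1}(z)/\delta_j\big).$$
This gives a finite continuous partition of unity $(\omega_i)$ on $\mathcal D$, with at most $q$ nonzero terms at each point. For each $\omega_i\not\equiv0$, choose a representative $z_i$ with $\omega_i(z_i)>0$. Then
$$\omega_i(z)>0\ \Longrightarrow\ |z-z_i|\le2b_j,\quad|H_{j-1}(z)-H_{j-1}(z_i)|\le2\delta_j. \tag{8}$$
If $z_i$ is $(j-1)$-small, let $g_i$ be the average of fresh readings under $P_{j-1}(z_i)$. Otherwise let $g_i=H_{j-1}(z_i)$. Define
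$$P_j(z)=\sum_i\omega_i(z)P_{j-1}(z_i),\qquad H_j(z)=\sum_i\omega_i(z)g_i .$$
The children of $P_j(z)$ are the measures $P_{j-1}(z_i)$ with $\omega_i(z)>0$.

We claim that at all times:

- (a) $|G(t,P_j(z))-H_j(z)|\le2\delta_{j+1}$ whenever $z$ is $j$-small;
- (b) for $j\ge1$, $|H_j-H_{j-1}|\le5\delta_j$, and a $j$-small point uses only $(j-1)$-small representatives;
- (c) $P_j(z)$ is supported within distance $3b_j$ of $z$.

At level 0, (c) is clear. Claim (a) holds because the readings have error at most $\delta$ and age at most $\delta_1$.

For $j\ge1$, claim (a) at level $j-1$ gives $|g_i-H_{j-1}(z_i)|\le3\delta_j$. With (8), this gives the first part of (b). If $z$ is $j$-small and $\omega_i(z)>0$, then
$$|H_{j-1}(z_i)|\le10\delta_{j+1}+7\delta_j\le10\delta_j ,$$
which is the second part. All the $g_i$ used at such a $z$ are therefore fresh at the last rebuild, and (a) follows. Claim (c) follows from $2b_j+3b_{j-1}\le3b_j$.

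*Step 2: playing a measure.* Let $z$ be $j$-small and put $\tau_j=2^{-j}\varepsilon/\delta_j$. To play $P_j(z)$ for a duration $\theta$, divide that duration into $\lceil\theta/\tau_j\rceil$ equal cycles. In each cycle, play each child recursively for the fraction of time given by its weight.

Freeze the time argument of $G$. Every child has mean of size at most $C\delta_j$. For $j\ge1$ this follows from (a) and (b), and for $j=0$ from (a) and the Lipschitz bound in $u$.

Let $E_j$ be the largest partial integral of $G(t,u)-G(t,P_j(z))$ in any such play, with $E_{-1}=0$. Completed cycles contribute zero, and completed children contribute exactly through their means. Hence $E_j\le E_{j-1}+C\delta_j\tau_j$, and so $E_J\le C\varepsilon$.

With $A_j=12qb_j$, the travel within the play is at most
$$A_j+\theta\sum_{i\le j}A_i/\tau_i. \tag{9}$$
Indeed, at most $q(1+\theta/\tau_j)$ children are played. By (c) and induction, each costs a jump of at most $6b_j$, an overhead of at most $A_{j-1}\le6b_j$, and the lower-level rate for its duration. The total rate in (9) is bounded by
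$$\sum_iA_i/\tau_i=\frac{12qa^2}{\varepsilon}\sum_i(2/\Gamma)^i\le\frac{Ca^2}{\varepsilon}.$$

*Step 3: feedback.* We show inductively that $|y(k\tau)|\le4\delta\tau$. Put $\eta=-y(k\tau)/\tau$. We have $|H_0(z)-z|\le1+\delta$, so (b) gives $|H_J(z)-z|\le1+2a$. For small $a_0$, the map $z\mapsto z-H_J(z)+\eta$ sends $\mathcal D$ into itself. Brouwer's theorem gives a point $z$ with $H_J(z)=\eta$, and this point is $J$-small.

Play $P_J(z)$ for one period. By (a) and (5),
$$|y((k+1)\tau)|\le\tau(2\delta+\tau+s)\le3\delta\tau .$$
Within the period, $|y|\le C\delta\tau+E_J\le C\varepsilon$. There are at most $Ca^2/\varepsilon$ periods, each with a bounded initial jump and bounded overhead $A_J$. By (9), the total travel is at most $Ca^2/\varepsilon$.

*Step 4: obtaining the readings.* A rebuild of level $j\ge1$ has at most $Cb_j^{-m}$ small representatives, because the last $m$ coordinates of their lattice indices are bounded by 11. Each has at most $q^j$ atoms. Including level 0, the number of readings on $[0,1]$ is at most
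$$C\sum_j\frac{q^jb_j^{-m}}{\delta_{j+1}}\le Ca^{-(m+1)}\sum_j(q\Gamma^{3-2m})^j\le Ca^{-(m+1)} .$$
Obtaining them by evaluation proves part 1.

If $s=0$, obtain a reading by applying the input briefly and taking a difference quotient of $y$. Reserve the first $\theta_0$ time units of each period for this purpose. The readings have error at most $\theta_0$, and the bound on $|y((k+1)\tau)|$ increases by at most $C\theta_0$. Choose $\theta_0\le\delta$ with $C\theta_0\le\delta\tau$, so that the induction in Step 3 is preserved.

Letting $\theta\to0$ in (9) shows that the atoms of one representative can be visited with travel $Cb_j$. Visit the representatives along a path that snakes through the spatial grid of mesh $b_j$. A rebuild then costs travel $Cb_j^{1-m}$. The total is
$$C\sum_j\frac{b_j^{1-m}}{\delta_{j+1}}\le Ca^{-m}\sum_j\Gamma^{(5-2m)j}\le Ca^{-m},$$
because $m\ge3$. This proves part 2. ∎

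## IV. Limits of Conformal Contraction

### A. Tracking without Finding a Fixed Point

The first lemma charges travel to a controller that stays away from the zeros of a suitable field.

**Lemma 4.** Let $\varphi:\mathbb R^m\to\mathbb R^m$ be bounded and Lipschitz. Suppose that $\|y\|\le\varepsilon$ and $\varphi(u(t))^\top\dot y(t)\ge b$ almost everywhere on an interval $I$. Then
$$b\,|I|\le\varepsilon\big(2\sup\|\varphi\|+\operatorname{Lip}(\varphi)\operatorname{Var}_I(u)\big).$$

*Proof.* Integrate $\int_I\varphi(u)^\top dy$ by parts. ∎

A controller also learns from every input it applies. We therefore need a field whose zeros stay hidden even when whole balls are revealed.

**Lemma 5.** There are universal constants $\rho,c_0>0$ and $\Lambda\ge1$ with the following property. For all large $m$ there is a random $\Lambda$-Lipschitz map $F:\mathbb R^m\to\mathbb R^m$ such that:

- $\|F(u)-u\|\le3$ everywhere, and $F(u)=u$ for $\|u\|\ge2$;
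- any algorithm that adaptively inspects $F$ on at most $e^{c_0m}$ balls of radius $\rho$ sees a point with $\|F\|<\rho$ with probability at most $1/4$.

*Proof.* *The curve.* Take unit vectors $v_1,\dots,v_N$ with $|v_i^\top v_j|\le\eta$ for $i\ne j$, where $\eta$ is a small universal constant. Put $v_i=iv_1$ for $i\le0$. For integers $i<N$ and $\theta\in[0,1]$, define piece $i$ of a curve by
$$p(i+\theta)=\tfrac12(1-\theta)^2v_{i-1}+(\tfrac12+\theta-\theta^2)v_i+\tfrac12\theta^2v_{i+1}.$$
The curve is $C^1$, with $\|p'\|\le2$ and $\|p''\|\le4$ on each piece. For $\xi\le1$ it is the ray $p(\xi)=(\xi-\frac12)v_1$. Let $\mathbf t=p'/\|p'\|$. For a universal $c_1>0$,
$$\|p(\xi)-p(\xi')\|\ge c_1\min\{1,|\xi-\xi'|\}, \tag{10}$$
$$\|a_1p(\xi)+a_2\mathbf t(\xi)\|\ge c_1(a_1+a_2)\qquad(\xi\ge1,\ a_1,a_2\ge0). \tag{11}$$

To see this, first suppose that $v_1,\dots,v_N$ are orthonormal. For $i\ge1$ and $\theta\in(0,1]$, the last nonzero coordinate of $p(i+\theta)$ has index $i+1$ and equals $\theta^2/2$. The same coordinate of $p'$ equals $\theta$. Thus $p$ is an injective immersion, and no convex combination of $p$ and $\mathbf t$ vanishes for $\xi\ge1$.

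Up to isometry there are finitely many pairs of pieces with indices at least $-3$. The rest of the curve is straight and far from the curved part. Compactness gives (10) and (11) uniformly in $N$. Each inequality involves at most six of $v_1,\dots,v_N$, so both persist for small $\eta$ with a smaller $c_1$.

Let $r(u)$ be the distance from $u$ to the curve, and $\xi(u)$ a nearest parameter. Take $\rho$ small relative to $c_1$. If $r(u),r(u')\le5\rho$ and $\|u-u'\|\le\rho$, then (10) gives $|\xi(u)-\xi(u')|\le11\rho/c_1$. Between these parameters, the second derivative of $\frac12\|u-p\|^2$ is
$$\|p'\|^2-(u-p)^\top p''\ge c_1^2/2 .$$
The first-order optimality conditions then give $|\xi(u)-\xi(u')|\le4c_1^{-2}\|u-u'\|$. Hence $\xi$ is unique and locally Lipschitz on $\{r\le5\rho\}$, with a universal constant.

*The field.* Define three continuous cutoffs, linear between the stated intervals:

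- $\chi_1=-1$ on $[0,\rho]$, $\chi_1=1$ on $[2\rho,3\rho]$, and $\chi_1=0$ on $[4\rho,\infty)$;
- $\chi_2=1$ on $[0,2\rho]$, and $\chi_2=0$ on $[3\rho,\infty)$;
- $\chi_3=1$ on $[0,N-2]$, and $\chi_3=0$ outside $[-1,N-1]$.

Set $F(u)=u$ if $r\ge4\rho$, and otherwise
$$F(u)=u+\chi_3(\xi)\big[\chi_1(r)\mathbf t(\xi)-\chi_2(r)p(\xi)\big].$$
Since $\|p\|\le3/2$ where $\chi_3\ne0$, the map $F$ has a universal Lipschitz constant and satisfies the first assertion.

We claim that $\|F(u)\|\ge\rho$ unless $r<4\rho$ and $\xi>N-2$. If $r\ge4\rho$, then $\|F\|=\|u\|\ge r$, because the curve passes through the origin. Otherwise $w=u-p$ is orthogonal to $\mathbf t$, and there are three cases.

1. Suppose $\xi\le1$. Then $p$ is parallel to $\mathbf t$, so $\|F\|\ge r$. If $r<\rho$, then $F^\top\mathbf t=(1-\chi_3)(\xi-\frac12)-\chi_3\le-\frac12$.
2. Suppose $1\le\xi\le N-2$ and $r\le2\rho$. Then $F=w+\chi_1\mathbf t$, so $\|F\|^2=r^2+\chi_1^2\ge\rho^2$.
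3. Suppose $1\le\xi\le N-2$ and $r\ge2\rho$. Then $F=w+(1-\chi_2)p+\chi_1\mathbf t$, and the last two coefficients are nonnegative with sum at least one. By (11), $\|F\|\ge c_1-4\rho\ge\rho$.

*Hiding the end.* Let $N=\lceil e^{c_0m}\rceil+3$, and draw $v_1,\dots,v_N$ independently and uniformly from the sphere. A ball whose center has norm above 3 reveals nothing, so assume all centers have norm at most 3.

If the ball centered at $z$ comes within $4\rho$ of piece $i\ge1$, then $z^\top v_i\ge\frac12-\eta-5\rho>\frac14$. Consequently, if $z^\top v_i\le\frac14$ for all $i>j$, then $F$ on that ball is determined by $v_1,\dots,v_{j+1}$.

Simulate the algorithm by answering its $j$-th query using only pieces up to $j$, and stop if their vectors are not nearly orthogonal. Its $j$-th center $z_j$ is then independent of $v_i$ for $i>j$. The standard spherical cap bound gives
$$\Pr[z_j^\top v_i>\tfrac14]\le e^{-m/288},\qquad\Pr[|v_i^\top v_j|>\eta]\le2e^{-m\eta^2/2}.$$
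For small $c_0$ and large $m$, none of these events occurs with probability at least $3/4$. In that case the simulation is exact, and no inspected ball comes within $4\rho$ of a piece with index above $N-3$. Conditioning the vectors on near-orthogonality defines $F$ and does not decrease this probability. ∎

### B. The Dimension-Free Law

The following is our main result.

**Theorem 3.** There are universal constants $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $s\in[0,1]$, $L\ge0$ and $m\ge1$,
$$V^*(\infty)\asymp V_0(s), \tag{12}$$
$$V^*(Q)\asymp V_0(s)+\mu/\varepsilon\qquad\text{if }33/\varepsilon\le Q\le e^{cm}. \tag{13}$$
The implied constants are universal. The lower bound in (12) holds even if $d$ is known in advance. The lower bound in (13) needs only $\max\{Q,1/\varepsilon\}\le e^{cm}$.

*Proof.* *Upper bounds.* Theorem 1 gives the upper bound in (13), and in (12) when $L\le1$.

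For $L>1$ and known $h$, let $\tau=\varepsilon/\sigma\le\sqrt\varepsilon$. At time $k\tau$, apply a solution of
$$u+h(k\tau,u)=-y(k\tau)/\tau ,$$
which exists by Brouwer's theorem. For $0\le\theta\le\tau$, induction gives
$$\|y(k\tau+\theta)\|\le(1-\theta/\tau)\|y(k\tau)\|+\theta\sigma\le\varepsilon .$$
Thus $\|u\|\le1+\sigma$, and the travel is at most $C\sigma/\varepsilon=CV_0$.

*The lower bound $cV_0$.* Let $A=\max\{s,\sqrt\varepsilon\}\ge\sigma/2$. Let $r(t)$ alternate between plateaus at $\pm A$ of length $4\varepsilon/A$, joined by linear ramps of length $2\varepsilon/A$. Let $\operatorname{sat}$ be the projection onto $[-\frac12,\frac12]$, and put $h=-(1-\kappa)\operatorname{sat}(u_1)e_1$.

If $s>\sqrt\varepsilon$, take $d=re_1$. Otherwise $r$ is 1-Lipschitz, and we add $re_1$ to $h$ and take $d=0$. In both cases (5) holds, and
$$\dot y_1=\psi(u_1)+r(t),\qquad\psi(v)=v-(1-\kappa)\operatorname{sat}(v).$$
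If $\|y\|\le\varepsilon$, the mean of $\dot y_1$ over a plateau has magnitude at most $A/2$. So each positive plateau contains a time with $\psi(u_1)\le-A/2$. The function $\psi$ is nondecreasing and equals $\kappa v$ on $[-\frac12,\frac12]$, so at that time
$$u_1\le-\frac{A}{2(\kappa+A)} .$$
The symmetric statement holds on negative plateaus. There are at least $\lfloor A/(6\varepsilon)\rfloor$ plateaus, so the travel is at least $cA^2/(\varepsilon(\kappa+A))\ge cV_0$.

*The lower bound $c\mu/\varepsilon$.* Let $L>1$, and take $F$ from Lemma 5. Let $\pi$ be the projection onto the ball of radius $\frac12$, and set
$$\varphi(u)=F(4\pi(u)),\qquad h(u)=-\pi(u)+\vartheta\varphi(u),\qquad\vartheta=\frac{\mu}{10\Lambda},\qquad d=0 .$$
Then $\|\varphi\|\le5$, $\|h\|\le1$ and $\operatorname{Lip}(h)\le1+\mu\le L$. Outside the ball, $\varphi(u)=4\pi(u)$ is a positive multiple of $u-\pi(u)$. Hence, for every input,
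$$\varphi(u)^\top\dot y\ge\vartheta\|\varphi(u)\|^2 .$$

Any controller can be simulated by ball queries. Use one ball for each evaluation. For the applied inputs, open a new ball centered at $4\pi(u(t))$ whenever that point leaves the previous such ball. Stop when the travel exceeds $1/\varepsilon$.

This uses at most $Q+1+4/(\rho\varepsilon)$ balls. With $c=c_0/2$ and $\varepsilon_0$ small, this number is at most $e^{c_0m}$, and $m$ is large enough for Lemma 5.

So with probability at least $3/4$, either the travel exceeds $1/\varepsilon$ or $\|\varphi(u(t))\|\ge\rho$ throughout $[0,1]$. In the second case, if the tube holds, Lemma 4 gives
$$\vartheta\rho^2\le\varepsilon\big(10+4\Lambda\operatorname{Var}_{[0,1]}(u)\big).$$
Therefore $V^*(Q)\ge c\mu/\varepsilon-C$. Since also $V^*(Q)\ge cV_0$ and $V_0\ge2/5$, the lower bound in (13) follows. ∎

**Remark 1.** On a unit horizon, the travel bound used in Corollary 1 is thus minimax optimal up to a universal factor. For $L\le1$ this holds against all controllers and in every dimension. For $L>1$ it holds against the budgets in (13), a range that requires $m$ to be at least a large multiple of $\log(1/\varepsilon)$.

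### C. A Fixed Number of Inputs

Define
$$\Phi_m=\min\{Q^{-2/m},\ \varepsilon^{2/(m+1)}\},$$
where the first entry is infinite for $Q=0$.

**Theorem 4.** Fix $m\ge3$ and $L>1$, and let $s=0$. For all sufficiently small $\varepsilon$ and all $Q\ge0$,
$$c\Big(\varepsilon^{-1/2}+\frac{\Phi_m}{\varepsilon}\Big)\le V^*(Q)\le C\Big(\varepsilon^{-1/2}+\frac{\Phi_{m+1}}{\varepsilon}\Big),$$
with constants depending only on $m$ and $L$. In particular, if $h$ is entirely unknown apart from (5), then
$$c\,\varepsilon^{-(m-1)/(m+1)}\le V^*(0)\le C\,\varepsilon^{-m/(m+2)} . \tag{14}$$

*Proof.* For the upper bound, apply Theorem 2 with $\varepsilon/C$ in place of $\varepsilon$. If $\Phi_{m+1}=\varepsilon^{2/(m+2)}$, use part 2 with $a=\varepsilon^{1/(m+2)}$. This is admissible because $2/(m+2)<1/2$. Otherwise use part 1 with $a=C\max\{Q^{-1/(m+1)},\varepsilon^{1/4}\}$.

For the lower bound, Theorem 3 supplies the term $\varepsilon^{-1/2}$. We may therefore assume $\Phi_m\ge\sqrt\varepsilon$.

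*The instance.* Let $\pi$ be the projection onto the cube $[0,1/(2\sqrt m)]^m$. Give the cube a grid of mesh $a$, where $c_2\Phi_m^{1/2}/2\le a\le c_2\Phi_m^{1/2}$ and $c_2$ is small.

Divide time into $\lfloor1/(3a)\rfloor$ epochs of length $3a$. In each epoch, let $r(t)$ rise linearly from $0$ to $a$, stay at $a$ on the middle third, and return linearly to $0$. After the last epoch let $r=0$.

For epoch $k$, draw an independent discrete Brouwer function from Lemma 3. Let $\varphi_k(u)$ be the negative of its multilinear interpolant at $\pi(u)$. During that epoch put
$$h(t,u)=-\pi(u)+\vartheta\,r(t)\varphi_k(u).$$
Since $\|\varphi_k\|\le1$ and $\operatorname{Lip}(\varphi_k)\le C/a$, condition (5) holds for a small $\vartheta=\vartheta(m,L)$.

The discrete function never points outward, so $\varphi_k(u)^\top(u-\pi(u))\ge0$. In a cell with no zero vertex there is no cancellation in the interpolant. There $\|\varphi_k\|_1=1$, and so $\|\varphi_k\|^2\ge1/m$.

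Call an epoch *unsolved* if $\pi(u(t))$ visits no cell with a zero vertex during it. If the tube holds, Lemma 4 on the middle third $I$ of an unsolved epoch gives
$$\vartheta a^2/m\le\varepsilon\big(2+C\operatorname{Var}_I(u)/a\big).$$
Since $a^2/\varepsilon\to\infty$, the epoch costs travel at least $ca^3/\varepsilon$.

*Counting queries.* Simulate the controller by querying the vertices of every cell that it visits or evaluates in. Stop when its travel exceeds $a^2/\varepsilon$. An input of variation $v$ meets at most $C(1+v/a)$ cells. So the total number of queries is at most
$$C(Q+1/a+a/\varepsilon)\le Cc_2\,a^{-m}.$$

Let $K\asymp a^{-(m-1)}$ be the query allowance in Lemma 3. For small $c_2$, at most a quarter of the functions receive more than $K$ queries.

By independence, the first $K$ queries to any given function hit a zero with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ this happens for at most a quarter of the functions.

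On that event, either the travel exceeds $a^2/\varepsilon$ or at least half of the epochs are unsolved. In both cases, holding the tube costs at least $ca^2/\varepsilon\ge c\,\Phi_m/\varepsilon$. ∎

## V. Examples

### A. Delayed Compensation with a Perfect Predictor

In (3), take $m=1$, $u_c=0$ and $d=0$, and let $h(u)$ be $2u+\frac12$ clipped to $[-1,1]$. The delayed law of [1] becomes $u_{k+1}=-h(u_k)$. From $u_0=0$ it produces
$$0,\ -\tfrac12,\ \tfrac12,\ -1,\ 1,\ -1,\ \dots$$
The residual scored in [1] is $\dot y$, and $|\dot y|=2$ from $k=3$ onward, for every sampling period $\Delta$. The score therefore does not shrink with $\Delta$.

Yet the sum telescopes to $y(t_k)=-\Delta u_k$, so $|y|\le\Delta$. The failure of the iteration to converge leaves tracking accurate. Its cost is travel, about $2/\Delta$ per unit time.

### B. The Value of a Model

For $L>1$ and $s=0$, the table lists the exponent of $1/\varepsilon$ in the travel bounds.

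| Inputs $m$ | 3 | 4 | 6 | 12 |
|---|---|---|---|---|
| Known model, sharp | 1/2 | 1/2 | 1/2 | 1/2 |
| No model, lower bound | 1/2 | 3/5 | 5/7 | 11/13 |
| No model, multiscale controller | 3/5 | 2/3 | 3/4 | 6/7 |
| Switching | 1 | 1 | 1 | 1 |

For $m\ge4$, a model saves a power of $\varepsilon$ that no adaptive controller can recover in the worst case, however much it computes. By Theorem 4, realizing the full saving requires order $\varepsilon^{-m/4}$ evaluations, and $\varepsilon^{-(m+1)/4}$ evaluations suffice. For $m=3$, a budget of $1/\varepsilon$ already attains the optimal travel $\varepsilon^{-1/2}$.

## VI. Conclusion

For bounded matched uncertainty, a bounded Lipschitz predictor and noise-free measurements, tracking does not require the predictor to be a contraction in the input. That property governs how far the actuators must move. We determined the minimax travel up to universal constants for unlimited evaluation and for the budgets in (13), and gave a conformal certificate of the latter order.

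For a fixed number $m\ge3$ of inputs, a multiscale controller improves on switching by a power of the accuracy. The exact exponent in (14) remains open. Our budgets count evaluations and not arithmetic, and our model-free controller relies on fast, noise-free probing. The corresponding laws under sensor noise, actuator dynamics and unmatched uncertainty also remain open.
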